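# Entropy Thresholds for the Existence of Solution Horizons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In deterministic discounted infinite horizon optimization, solution horizons exist when the optimal initial decision is unique. We replace this hypothesis, at almost every interest rate above a threshold, by a bound on the entropy of the strategy space. We assume that costs and revenues grow at exponential rate at most $\gamma$, and that strategies with different initial decisions have different cash flows. No state structure, stationarity or reachability is required.

One valid threshold is $\gamma+h_2$, where $h_2$ is the entropy of the set of pairs of strategies. If ties have multiplicity at most $m$, another is $\gamma+(m-1)h$, where $h$ is the entropy of the strategies themselves. If they have multiplicity at most three, another is $\gamma+\frac43\kappa$, where $\kappa$ is the growth rate of the number of finite horizon strategies. The coefficients $1$, $m-1$ and $\frac43$ are best possible. In discrete time, with finite policy sets and at least two initial decisions, solution horizons exist at almost every rate for all such cost structures if and only if $h=0$.

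**KEY WORDS.** Infinite horizon optimization, solution horizon, interest rate, entropy, Hausdorff dimension.

## 1. Introduction

Suppose that a planner must choose an infinite sequence of decisions, or *strategy*, whose cash flow is discounted at an interest rate $r$. Only finite horizon truncations of the problem can be solved. The planner therefore needs the first few decisions of their solutions to settle down as the horizon grows. A horizon beyond which they have settled is a *solution horizon*.

Schochetman and Smith [13] showed that an algorithm has solution horizons exactly when the accumulation points of its output share their initial decisions. Extending work of Bès and Sethi [2], they also gave a stopping criterion, which they proved to terminate when the optimal initial decisions are unique. Both conditions refer to the unknown infinite horizon solution.

Several authors have addressed this difficulty. Ryan and Bean [11] showed that ties occur and proposed perturbing the costs. Ryan, Bean and Smith [12] broke ties under a reachability condition. Cheevaprawatdomrong et al. [5] and Lortz et al. [9] studied exactly when an optimal initial decision can be detected from finitely many data, at a fixed interest rate. The closest predecessor of our work is the theorem of Bean and Smith [1]: for finite policy sets and eventually cyclic optimal strategies, the optimum is unique at almost every rate. That hypothesis leaves only countably many candidate strategies.

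Our goal is to find how large the set of candidates may be. We measure its size by entropy, bound the dimension of the set of rates at which ties occur, and construct problems showing that the bounds are sharp. Countable sets have entropy zero, so they lie at one end of this scale. One constant is left open: for ties of unrestricted multiplicity, we place the best coefficient of the growth rate $\kappa$ only between $\frac43$ and $2$.

Our assumptions, stated precisely below, are these.

A. The feasible strategies form a compact set.

B. Cumulative costs and revenues are exponentially bounded.

C. Finite horizon costs are continuous and depend only on the decisions already made.

D. Strategies with different initial decisions have different cash flows.

The first three describe the model of [13]. Some form of the fourth is needed, since duplicating an optimal decision creates a tie that no change of rate can break.

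Section 2 introduces entropy, and section 3 the costs and the order of a tie. Section 4 contains the existence theorems. Section 5 proves that they are sharp. Section 6 bounds the time taken by the stopping criterion, and section 7 treats infinite integer programs.

## 2. The Space of Strategies and Its Entropy

Let $Y_j$ be the set of possible $j$th policies and $X\subseteq\prod_jY_j$ the set of feasible strategies. Write ${}_kx=(x_1,\dots,x_k)$.

**Assumption A.** Each $Y_j$ is a compact metric space, and $X$ is non-empty and closed.

The decisions of a strategy are made at times tending to infinity. Write $x\sim_Ty$ if $x$ and $y$ make the same decisions through time $T$. An equivalence class of this relation is a *$T$-class* of $X$. A $T$-class of $X\times X$ is a product of two of them. We call a problem *discrete* if each $Y_j$ is finite and the $j$th decision is made and paid for at time $j$.

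Let $S$ be a subset of $X$ or of $X\times X$. Its *entropy* $h(S)\in[0,\infty]$ is the infimum of the $s>0$ with the following property: for every $\varepsilon>0$, the set $S$ is covered by countably many classes whose horizons $T_i$ satisfy
$$\sum_i e^{-sT_i}<\varepsilon .$$
This follows Bowen [3]. For a discrete problem, $e^{h(X)}$ is the branching number of the decision tree, in the sense of Lyons [10].

Let $N(S,T)$ be the number of $T$-classes meeting $S$. The *growth rate* of $S$ is
$$\kappa(S)=\liminf_{T\to\infty}T^{-1}\log N(S,T).$$
We write $\bar\kappa(S)$ for the corresponding upper limit.

**Lemma 2.1.** Countable sets have entropy zero, and $h(\bigcup_nS_n)=\sup_nh(S_n)$. Also $h(S)\le\kappa(S)$, and $h(P\times P)\le2\kappa(P)$ for $P\subseteq X$.

*Proof.* A point lies in classes of arbitrarily large horizon. For a union, cover $S_n$ with sum less than $\varepsilon2^{-n}$. For the inequalities, use covers with a single horizon, chosen along a sequence attaining the lower limit. ∎

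**Example 2.2.** A discrete problem with at most $b$ choices per period has $\bar\kappa(X)\le\log b$.

Suppose instead that each decision buys one of $b$ machines, with lifetimes $\tau_1,\dots,\tau_b>0$, and let $\sum_ie^{-s\tau_i}=1$. Consider the purchase sequences stopped when their total lifetime $t$ first exceeds $T$. Their weights $e^{-st}$ sum to one, and $t\le T+\max_i\tau_i$. Hence $\bar\kappa(X)\le s$.

## 3. The Cost Structure and the Order of a Tie

Let $K(x,t)$ and $R(x,t)$ be the cumulative cost and revenue of $x$, taken to be right-continuous and zero for $t<0$. The *cash flow* of $x$ is the measure $\mu_x=dK(x,\cdot)-dR(x,\cdot)$. Put
$$F_x(r,T)=\int_{[0,T]}e^{-rt}\,d\mu_x(t).$$
Fix the number $k\geq1$ of initial decisions sought.

**Assumption B.** $K(x,\cdot)$ and $R(x,\cdot)$ are non-decreasing and at most $Be^{\gamma t}$, where $B>0$ and $\gamma\geq0$ do not depend on $x$.

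**Assumption C.** $F_x(r,T)$ is continuous in $x$. If $x\sim_Ty$, then $\mu_x=\mu_y$ on $[0,T]$.

**Assumption D.** If ${}_kx\neq{}_ky$, then $\mu_x\neq\mu_y$.

For $r>\gamma$ define
$$F_x(r)=F_x(r,\infty),\qquad a(r,T)=\frac{rB}{r-\gamma}e^{-(r-\gamma)T}.$$

**Lemma 3.1.** (i) $|F_x(r,S)-F_x(r,T)|\le a(r,T)$ for $T\le S\le\infty$.

(ii) Let $r_0>\gamma$ and $\rho=r_0-\gamma$. For each compact interval $I\subset(r_0,\infty)$ and each $m\ge1$, there is $L>0$ such that, for $r\in I$ and $0\le i\le m+1$,
$$|F_x^{(i)}(r)|\le L,\qquad |F_x^{(i)}(r)-F_y^{(i)}(r)|\le Le^{-\rho T}\quad\text{if }x\sim_Ty.$$

*Proof.* By Fubini's theorem,
$$\int_{(T,\infty)}e^{-rt}\,dK(x,t)\le r\int_T^\infty e^{-rt}K(x,t)\,dt\le a(r,T).$$
Likewise, the integral over $[0,\infty)$ is at most $a(r,0)$. The same bounds hold for $R$. This proves (i), which is essentially Theorem 3.2 of [13]. For (ii), differentiate under the integral and note that $t^ie^{-rt}$ is at most a constant times $e^{-r_0t}$ for $r\in I$. ∎

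By (i), $F_x(r)$ is continuous in $x$. It therefore attains its minimum $V(r)$ on a non-empty set $X^*(r)$. Let
$$D_k=\{r>\gamma:\ {}_kx\neq{}_ky\text{ for some }x,y\in X^*(r)\}.$$
We call such a pair $x,y$ a *tie* at $r$. The function $F_y-F_x$ is analytic on $(\gamma,\infty)$. It is not identically zero, by Assumption D and the uniqueness theorem for Laplace transforms [15]. Its zero at $r$ thus has finite multiplicity, which we call the *order* of the tie.

Let $D_{k,m}$ be the set of rates at which there is a tie of order $m$. Then $D_k=\bigcup_{m\geq1}D_{k,m}$.

## 4. Existence of Solution Horizons

An *algorithm* assigns to each $T$ a non-empty closed set $A(T)$ of minimizers of $F_x(r,T)$. It has *solution horizons of order $k$* if the following holds for every $\delta>0$. There is $x^*\in X^*(r)$ such that, for all large $T$, the first $k$ policies of every member of $A(T)$ are at distance less than $\delta$ from those of $x^*$.

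Our first lemma is contained in Theorem 6.4 of [13].

**Lemma 4.1.** If $r\notin D_k$, every algorithm has solution horizons of order $k$.

*Proof.* Fix $x^*\in X^*(r)$. The strategies that differ from $x^*$ by at least $\delta$ in one of the first $k$ policies form a compact set missing $X^*(r)$. Their costs exceed $V(r)$ by a fixed positive amount. On the other hand, each $x\in A(T)$ satisfies $F_x(r)\le V(r)+2a(r,T)$. ∎

The next lemma shows that a tied strategy reveals the rate at which it is tied. Part (iii) is a transversality estimate of the kind used for random power series [14]. Parts (i) and (ii) use optimality, and need only one member of the pair.

**Lemma 4.2.** Let $m\geq2$, and let $I$ and $\rho$ be as in Lemma 3.1. For each $r\in D_{k,m}\cap I$ choose a tie $x_r,y_r$ of order $m$, labelled so that $\phi_r=F_{y_r}-F_{x_r}$ has $\phi_r^{(m)}(r)>0$. Then $D_{k,m}\cap I$ is a countable union of sets $E$, each having a constant $c$ such that, for $r,r'\in E$ and $T\geq0$:

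(i) if $y_r\sim_Ty_{r'}$, then $|r-r'|\le ce^{-\rho T/(m-1)}$;

(ii) if $m$ is odd and $x_r\sim_Tx_{r'}$, the same bound holds;

(iii) if $x_r\sim_Tx_{r'}$ and $y_r\sim_Ty_{r'}$, then $|r-r'|\le ce^{-\rho T}$.

*Proof.* The derivatives $\phi_r^{(m+1)}$ are uniformly bounded on $I$. Subdividing first by the size of $\phi_r^{(m)}(r)$ and then by position, we obtain countably many sets $E$ of the following kind. There are $\lambda>0$ and an interval $J$, with $E\subseteq J\subseteq I$, such that $\phi_r^{(m)}\geq\lambda$ on $J$ for all $r\in E$.

Let $r<r'$ lie in $E$, and put $\delta=r'-r$.

(i) Taylor's theorem gives $\phi_r(r')\geq\lambda\delta^m/m!$. Since $y_{r'}$ is optimal at $r'$,
$$F_{y_r}(r')=F_{x_r}(r')+\phi_r(r')\geq F_{y_{r'}}(r')+\lambda\delta^m/m!.$$
Since $y_r$ is optimal at $r$, we also have $F_{y_r}(r)\le F_{y_{r'}}(r)$. Thus $F_{y_r}-F_{y_{r'}}$ increases by at least $\lambda\delta^m/m!$ over $[r,r']$. Its derivative is at most $Le^{-\rho T}$, so $\lambda\delta^{m-1}\le m!\,Le^{-\rho T}$.

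(ii) For odd $m$ we have $\phi_{r'}(r)\le-\lambda\delta^m/m!$. Hence
$$F_{x_{r'}}(r)=F_{y_{r'}}(r)-\phi_{r'}(r)\geq F_{x_r}(r)+\lambda\delta^m/m!,$$
while $F_{x_{r'}}(r')\le F_{x_r}(r')$. Conclude as in (i).

(iii) We have $\phi_r^{(m-1)}(r')\geq\lambda\delta$ and $\phi_{r'}^{(m-1)}(r')=0$. These numbers differ by at most $2Le^{-\rho T}$. ∎

The following two theorems are our main existence results. We write $\dim$ for Hausdorff dimension. In both, $P\subseteq X$ is any set that contains $X^*(r)$ for all but countably many $r>\gamma$. One may always take $P=X$.

**Theorem 4.3 (Dimension of Ties).** Under Assumptions A through D, the set $D_{k,1}$ is countable. For $r_0>\gamma$ and $m\geq2$,
$$\dim\big(D_{k,m}\cap(r_0,\infty)\big)\le\frac{\min\{(m-1)h(P),\ h(P\times P)\}}{r_0-\gamma}.$$
Moreover,
$$\dim\big(D_{k,3}\cap(r_0,\infty)\big)\le\frac43\cdot\frac{\kappa(P)}{r_0-\gamma}.$$

*Proof.* On an interval $I$ as in Lemma 3.1, the function $V(r)-Lr^2/2$ is a minimum of concave functions. So $V$ is differentiable off a countable set. At a tie of order one, two functions with different slopes touch $V$ from above, and $V$ is not differentiable. This proves the first claim.

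For the others it suffices to treat one set $E$ from Lemma 4.2. After discarding countably many rates, we may assume $x_r,y_r\in P$ for all $r\in E$.

Let $s>h(P)$, and cover $P$ by classes $U_i$ with $\sum_ie^{-sT_i}<\varepsilon$. The sets $\{r\in E:y_r\in U_i\}$ cover $E$. By Lemma 4.2(i), the sum of their diameters raised to the power $d=(m-1)s/\rho$ is at most $c^d\varepsilon$. Hence $\dim E\le(m-1)h(P)/\rho$. Covering $P\times P$ and using Lemma 4.2(iii) gives $\dim E\le h(P\times P)/\rho$ in the same way.

Now let $m=3$ and $d>4\kappa(P)/(3\rho)$. Put $\varepsilon=e^{-\rho T}$ and partition the line into intervals $W$ of length $\varepsilon^{1/2}$. Let $n_W$ be the number of $T$-classes containing $x_r$ or $y_r$ for some $r\in E\cap W$. By Lemma 4.2(i) and (ii), each class is counted a bounded number of times. Thus $\sum_Wn_W=O(N(P,T))$.

The set $E\cap W$ is covered by $W$ itself. By Lemma 4.2(iii), it is also covered by $n_W^2$ sets of diameter at most $c\varepsilon$. For the better of these covers, the sum of the $d$th powers of the diameters is at most
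$$\min\{\varepsilon^{d/2},\ n_W^2c^d\varepsilon^d\}\le c^{d/2}\,n_W\,\varepsilon^{3d/4}.$$
The total over $W$ is $O(N(P,T)e^{-3d\rho T/4})$. This tends to zero along a sequence of horizons, so $\dim E\le d$. ∎

**Theorem 4.4 (Solution Horizon Existence).** Under Assumptions A through D, the first $k$ optimal decisions are unique, and every algorithm has solution horizons of order $k$:

(i) at almost every $r>\gamma+h(P\times P)$, and hence at almost every $r>\gamma+2\kappa(P)$;

(ii) at almost every $r>\gamma+(m-1)h(P)$, if all ties have order at most $m$, where $m\geq2$;

(iii) at almost every $r>\gamma+\frac43\kappa(P)$, if all ties have order at most three;

(iv) at every $r>\gamma$ outside a set of dimension zero, if $h(P)=0$.

*Proof.* A set of dimension less than one is null. Apply Theorem 4.3 to each order that occurs, and let $r_0$ decrease to the stated threshold along a sequence. Then use Lemmas 2.1 and 4.1. ∎

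**Remark.** In Example 2.2 with lifetimes of 20 and 30 years, $\kappa(X)<0.029$. Part (i) then applies to $r>\gamma+0.058$, however the costs depend on the date and on past purchases. For continuous policy spaces, the entropy bounds have content only when $P$ meets countably many classes at each horizon.

## 5. Nonexistence of Solution Horizons

In this section $k=1$ and all problems are discrete. Call a rate *oscillating* if there are two first decisions, each of which is the only $T$-horizon optimal first decision for arbitrarily large $T$. At such a rate, no algorithm has solution horizons of any order.

Our examples have uniformly absolutely summable costs, so $\gamma=0$. Multiplying the cost in period $j$ by $e^{\gamma j}$ gives examples for any $\gamma>0$, with all rates shifted by $\gamma$. We work with the discount factor $\alpha=e^{-r}$. This change of variable preserves dimensions, null sets and orders of zeros.

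Fix $m\geq2$ and $r_1>0$, and put $\omega=e^{-r_1}$. Let $M\geq m$ be an integer with $\omega^M\le\frac14$. Define
$$q=\lceil2\omega^{-M}\rceil\geq8,\qquad \ell_n=\eta q^{-n},\qquad\sigma_n=(-1)^n\ell_n .$$
Note that $(\log q)/M\to r_1$ as $M\to\infty$. The small number $\eta\in(0,1-\omega)$ is chosen after $M$. The letter $C$ denotes constants depending only on $m,\omega,M$, and never on $\eta$.

For a power series $p=\sum_ic_i\alpha^i$, put $\|p\|=\sum_i(1+i)^m|c_i|$. This bounds $p$ and its first $m$ derivatives on $[0,1]$.

A *polynomial of level $n\geq1$* is a linear combination of $\alpha^{Mn+1},\dots,\alpha^{Mn+m}$. It is *admissible* if, at some point of $[\omega,1]$, its derivatives of orders $0,\dots,m-1$ are at most $(m!+3)\ell_{n-1}$ in absolute value.

**Lemma 5.1.** There is a unique polynomial of level $n$ with prescribed derivatives of orders $0,\dots,m-1$ at a given $\beta\in[\omega,1]$. An admissible polynomial $p$ of level $n$ satisfies
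$$\|p\|\le Cn^{2m}\omega^{-Mn}\ell_n\le C\eta\,n^{2m}2^{-n}.\tag{1}$$

*Proof.* Let the prescribed derivatives be $v_i$, and put $N=Mn+1$. The polynomial must be $\alpha^N$ times the Taylor polynomial of degree $m-1$ at $\beta$ of
$$\alpha^{-N}\sum_{i<m}v_i(\alpha-\beta)^i/i!.$$
By Leibniz's rule its coefficients are at most $Cn^m\omega^{-Mn}\max_i|v_i|$ in absolute value. The weights in the norm contribute a factor $Cn^m$. ∎

From now on, $\eta$ is so small that the right sides of (1) sum to at most $\frac14$.

**Lemma 5.2.** Let $\beta_n\in[\omega,1]$ satisfy $|\beta_n-\beta_{n-1}|\le\ell_{n-1}$. Put $p_0=(\alpha-\beta_0)^m+\sigma_0$ and $p_n=p_{n-1}+e_n$, where $e_n$ is the polynomial of level $n$ that makes $p_n-\sigma_n$ vanish to order $m$ at $\beta_n$. Then:

(i) every $e_n$ is admissible, and $\lim p_n$ has a zero of order $m$ at $\lim\beta_n$;

(ii) if $j\le n$, $\alpha\in[0,1]$, and $|\alpha-\beta_i|\le\ell_j$ for $j\le i\le n$, then
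$$|p_n(\alpha)-\sigma_n|+\sum_{j<i\le n}|e_i(\alpha)-\sigma_i+\sigma_{i-1}|\le C\ell_j^m .$$

*Proof.* If $e_1,\dots,e_{n-1}$ are admissible, then $|p_{n-1}^{(m)}-m!|\le\frac14$ on $[0,1]$. Taylor's theorem gives
$$|(p_{n-1}-\sigma_{n-1})^{(t)}(\beta_n)|\le(m!+1)\ell_{n-1}^{m-t},\qquad0\le t<m.\tag{2}$$
Since $|\sigma_n-\sigma_{n-1}|\le2\ell_{n-1}$, the polynomial $e_n$ is admissible. Induction and convergence in norm give (i).

The bound on $p_n(\alpha)-\sigma_n$ is again Taylor's theorem. At $\beta_i$, the derivatives of order less than $m$ of $e_i-\sigma_i+\sigma_{i-1}$ are those of $-(p_{i-1}-\sigma_{i-1})$. By (2), the $i$th summand in (ii) is at most $C\ell_{i-1}\ell_j^{m-1}+\|e_i\|\ell_j^m$. Sum over $i>j$. ∎

Our first construction works on any decision tree.

**Theorem 5.3.** Let $X$ be the strategy space of a discrete problem with at least two feasible first decisions, and let $0<r_1<h(X)$. There are costs on $X$ satisfying Assumptions B through D with $\gamma=0$ such that all ties have order two and every $r\in(0,r_1]$ is oscillating.

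*Proof.* By Lemma 2.1, there are a first decision $u$ and a number $s$ with $r_1<s<h(X_u)$, where $X_u=\{x\in X:x_1=u\}$. Frostman's lemma for trees, a form of the max-flow min-cut theorem (see [10]), gives a probability measure on $X_u$ in which every $n$-class has mass at most $ce^{-sn}$, for a constant $c$.

Assign the interval $[\omega,1]$ to $X_u$. Recursively tile the interval of each class by closed intervals for its subclasses, with lengths proportional to their masses.

Take $m=2$, choose $M$ with $e^{sM}\geq q$, and take $\eta\le\frac12$. Choose $n_0\geq2$ with $ce^{-sn_0}\le\eta$. For $x\in X_u$, let $\beta_n$ be the left endpoint of the interval of its $(n_0+Mn)$-class. That interval has length at most $\ell_n$, so Lemma 5.2 applies.

Let the cost of $x$ in period $n_0+i$ be the coefficient of $\alpha^i$ in $\lim p_n$, and let its earlier costs be zero. Each cost depends only on decisions already made. Give zero costs to all strategies with a second first decision $v$. Give any remaining first decisions distinct positive costs in period one, and no later costs. These remaining decisions are never optimal, and Assumptions B through D hold.

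At horizon $n_0+Mn+2$, a strategy in $X_u$ costs $\alpha^{n_0}p_n(\alpha)$. The polynomial $p_n$ is convex on $[0,1]$, with minimum $\sigma_n$. For even $n$, therefore, only $v$ is optimal.

For odd $n$ and $\alpha\in[\omega,1)$, take an $(n_0+Mn)$-class whose interval contains $\alpha$. Then
$$p_n(\alpha)\le-\ell_n+\tfrac32\ell_n^2<0,$$
so only $u$ is optimal.

Finally, each $\lim p_n$ is non-negative with positive second derivative. Hence every tie has order two. ∎

**Corollary 5.4.** Fix $\gamma\geq0$ and the strategy space $X$ of a discrete problem with at least two feasible first decisions. The following are equivalent.

(i) $h(X)=0$.

(ii) $\dim D_1=0$ for all costs satisfying Assumptions B through D.

(iii) For all such costs, at almost every $r>\gamma$ some algorithm has solution horizons of order one.

*Proof.* Theorem 4.4(iv) shows that (i) implies (ii). Lemma 4.1 shows that (ii) implies (iii). Theorem 5.3 shows that (iii) fails if $h(X)>0$. ∎

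To obtain ties at rates above $h(X)$, we make two first decisions share the work of moving the zero. Each strategy gradually reports a discount factor $\beta$. A quadratic scoring rule, the device of Brier [4], makes a truthful report optimal.

Let $m\geq3$. The *$n$-cells* are the $q^n$ equal subintervals of $[\omega,\omega+\eta]$. Define
$$E_0=\Big\{\beta\in[\omega,\omega+\eta]:\ \operatorname{dist}(\beta,\omega+\ell_n\mathbb Z)\geq\frac{\ell_n}{qn^2}\text{ for all }n\geq1\Big\}.$$
This compact set has measure at least $\eta(1-\pi^2/(3q))>0$. For $\beta\in E_0$, let $\beta_n$ be the midpoint of its $n$-cell.

**Lemma 5.5.** Let $E\subseteq E_0$ be non-empty and compact. For each $\beta\in E$, let $f_n^\beta$ and $g_n^\beta$ be polynomials depending only on the $n$-cell of $\beta$. Suppose that $f_0^\beta=0$, that $g_0^\beta=(\alpha-\beta_0)^m+\sigma_0$, and that the $n$th increment of each sequence is admissible of level $n$. Suppose also that:

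(a) if $\alpha,\beta\in E$ share a $j$-cell and $n\geq(m-1)j$, then
$$|f_n^\beta(\alpha)-f_n^\alpha(\alpha)|+|g_n^\beta(\alpha)-\sigma_n-f_n^\alpha(\alpha)|\le C\ell_j^m;$$

(b) $\lim_n(g_n^\beta-f_n^\beta)$ vanishes to order $m$ at $\beta$.

If $\eta$ is small enough, there is a discrete problem satisfying Assumptions A through D, with $\gamma=0$ and strategies labelled $(0,\beta)$ and $(1,\beta)$ for $\beta\in E$, such that:

(i) all ties have order at most $m$;

(ii) every $r$ with $e^{-r}\in E$ is oscillating and belongs to $D_{1,m}$;

(iii) for $T_n=Mn+m+2$, the $T_n$-class of $(0,\beta)$ is determined by $f_n^\beta$ and the $\lfloor n/(m-1)\rfloor$-cell of $\beta$. The same holds for $(1,\beta)$ with $g_n^\beta$.

*Proof.* Put $z=\omega^{-M}\alpha^{M(m-1)}$ and
$$S_t^\beta(\alpha)=\sum_{j=1}^t\alpha z^j\big[(\alpha-\beta_j)^2-(\alpha-\beta_{j-1})^2\big].$$
The $j$th term is a polynomial of level $(m-1)j$. Its norm is at most $Cj^m\omega^{-Mj}\ell_{j-1}\le C\eta j^m2^{-j}$. For small $\eta$ these bounds sum to at most $\frac14$.

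The first decision is $0$ or $1$ and costs nothing. In period $i+2$, strategy $(0,\beta)$ pays the coefficient of $\alpha^i$ in $\lim_n(f_n^\beta+S_n^\beta)$. Strategy $(1,\beta)$ does the same with $g_n^\beta$ in place of $f_n^\beta$. After period one, the policy is the payment itself, so different labels may name the same strategy.

Each payment is a locally constant function of $\beta\in E$. Hence the policy sets are finite and $X$ is compact. The payments are uniformly absolutely summable, so Assumptions A through C hold.

With $t=\lfloor n/(m-1)\rfloor$, the $T_n$-horizon costs are
$$\alpha^2(f_n^\beta+S_t^\beta)\qquad\text{and}\qquad\alpha^2(g_n^\beta+S_t^\beta).$$
This proves (iii). We drop the common factor $\alpha^2$ below.

The infinite horizon costs of $(1,\beta)$ and $(0,\beta')$ differ by $g_0^\beta$ plus a series of norm at most one. The $m$th derivative of the difference is therefore positive on $[0,1]$. This proves Assumption D and (i).

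For (ii), fix $\alpha\in E$, with cell midpoints $\alpha_j$. For small $\eta$ we have $2q^{-(m-2)}\le z\le\frac12$. Summation by parts gives
$$S_t^\beta(\alpha)-S_t^\alpha(\alpha)=\sum_{j=1}^tw_j\big[(\alpha-\beta_j)^2-(\alpha-\alpha_j)^2\big],$$
where $w_j=\alpha z^j(1-z)$ for $j<t$ and $w_t=\alpha z^t$. In particular, $w_j\geq\omega z^j/2$.

Each bracket is non-negative, because $\alpha_j$ is the midpoint nearest to $\alpha$. If $\beta_j\neq\alpha_j$, the definition of $E_0$ shows that the bracket equals
$$2|\beta_j-\alpha_j|\cdot\Big|\alpha-\frac{\alpha_j+\beta_j}2\Big|\geq\frac{2\ell_j^2}{qj^2}.$$
Suppose that the cells of $\alpha$ and $\beta$ first differ at an index $j\le t$. Using $2^j/j^2\geq\frac12$, we obtain
$$S_t^\beta(\alpha)-S_t^\alpha(\alpha)\geq\frac{\omega}{2q^{m+1}}\,\eta^{2-m}\,\ell_{j-1}^m .$$
Since $m\geq3$, for small $\eta$ this exceeds the error $C\ell_{j-1}^m$ allowed by (a).

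Put $v_n=f_n^\alpha(\alpha)+S_t^\alpha(\alpha)$. We have shown that a report $\beta$ outside the $t$-cell of $\alpha$ costs at least $v_n$ after decision $0$, and at least $v_n+\sigma_n$ after decision $1$. By (a), a report inside that cell has costs within $C\ell_t^m$ of these two numbers.

Now $\ell_t^m/\ell_n\to0$. For large $n$, therefore, the optimal first decision is unique and alternates with the sign of $\sigma_n$. Letting $n\to\infty$ in the same estimates shows that $(0,\alpha)$ and $(1,\alpha)$ are both optimal for the infinite horizon. By (b), their tie has order $m$. ∎

In the first application, the two decisions take turns over long blocks. This adapts the classical construction of two sets of dimension zero whose sum is an interval [6, Chapter 7].

**Theorem 5.6.** Let $m\geq3$, $0<r_0<r_1$, $0<d\le1$ and $s>dr_1$. There is a discrete problem satisfying Assumptions A through D, with $\gamma=0$ and all ties of order at most $m$, such that
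$$h(X)\le\frac{s}{m-1},\qquad h(X\times X)\le\frac{ms}{m-1},$$
and the oscillating rates in $D_{1,m}\cap(r_0,r_1]$ contain a compact set of dimension at least $d$. If $d=1$, that set has positive measure.

*Proof.* If $d=1$, put $\nu=q$ and $E=E_0$.

If $d<1$, put $\nu=\lceil q^d\rceil$, which is at most $q-2$ for large $M$. Let $E$ consist of the points $\omega+\eta\xi$ for which $\xi\in[0,1]$ has all its base $q$ digits in $\{1,\dots,\nu\}$. Then $E\subseteq E_0$ and $\dim E=\log\nu/\log q\geq d$.

In both cases $E$ meets at most $\nu^n$ of the $n$-cells. Take $M$ so large that $\log\nu\le sM$, and $\eta$ so small that $\omega+\eta<e^{-r_0}$.

Let $\mathcal A$ be the union of the integer blocks $(l!,(l+1)!]$ over even $l$. Apply Lemma 5.2 to the midpoints $\beta_n$, and put
$$f_n^\beta=-\sum_{1\le i\le n,\ i\in\mathcal A}e_i^\beta,\qquad g_n^\beta=p_0+\sum_{1\le i\le n,\ i\notin\mathcal A}e_i^\beta.$$
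Then $g_n^\beta-f_n^\beta=p_n^\beta$, so (b) holds. If $\alpha$ and $\beta$ share a $j$-cell, then $e_i^\alpha=e_i^\beta$ for $i\le j$. Applying Lemma 5.2(ii) to both sequences gives (a).

Let $X_0$ and $X_1$ be the two branches of the problem given by Lemma 5.5. Each has at most $\nu^n$ classes at horizon $T_n$.

Take $n=(l+1)!$ with $l$ odd and large. Then $f_n^\beta$ depends only on the $l!$-cell of $\beta$. By Lemma 5.5(iii), $X_0$ has at most $\nu^{n/(m-1)}$ classes at horizon $T_n$. The same holds for $X_1$ when $l$ is even.

Consequently $\kappa(X_i)\le s/(m-1)$ and $\kappa(X_i\times X_j)\le s+s/(m-1)$ for $i,j\in\{0,1\}$. Lemma 2.1 completes the proof. ∎

In the second application, the two decisions take turns at every level. After $n$ levels, each uses the first half of the digits of $\beta$ and only half of the later corrections.

**Theorem 5.7.** Let $0<r_0<r_1$ and $s>\frac34r_1$. There is a discrete problem satisfying Assumptions A through D, with $\gamma=0$, all ties of order at most three and $\bar\kappa(X)\le s$, whose oscillating rates in $D_{1,3}\cap(r_0,r_1]$ contain a compact set of positive measure.

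*Proof.* Take $m=3$ and $E=E_0$, with $\omega+\eta<e^{-r_0}$. Fix $\beta\in E$, omit it from the notation, and write $\bar n=\lfloor n/2\rfloor$.

Start from $f_0,g_0$ as in Lemma 5.5, and from $Q_0=0$. For $n\geq1$ let
$$u_n=\big\lfloor(g_{n-1}-f_{n-1})''(\beta_n)/\ell_n\big\rfloor .$$
Put $f_n=f_{n-1}+e_n$ and $g_n=g_{n-1}+\hat e_n$. Here $e_n$ and $\hat e_n$ are the polynomials of level $n$ determined by the following conditions at $\beta_{\bar n}$:

- both $f_n-Q_{\bar n}$ and $g_n-\sigma_n-Q_{\bar n}$ vanish together with their first derivatives;
- $(e_n'',\hat e_n'')$ equals $(u_n\ell_n,0)$ for even $n$, and $(0,-u_n\ell_n)$ for odd $n$.

Then define the quadratic
$$Q_n=Q_{n-1}+\tfrac12\big(f_n''(\beta_n)-Q_{n-1}''\big)(\alpha-\beta_n)^2,$$
so that $Q_n''=f_n''(\beta_n)$. Everything with index $n$ depends only on the $n$-cell of $\beta$.

We claim that, for small $\eta$ and all $i\ge1$,
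$$|e_i^{(t)}(\beta_{\bar i})|,\ |\hat e_i^{(t)}(\beta_{\bar i})|\le8\ell_{i-1},\qquad t=0,1,2.\tag{3}$$
Suppose that (3) holds for $1\le i\le n$, where $n\geq0$. These increments are then admissible. Hence $|f_i'''|\le\frac14$ and $|g_i'''-6|\le\frac14$ on $[0,1]$ for $i\le n$.

Take $\eta$ so small that $(1+\eta/\omega)^M\le q^{1/4}$. For $\alpha\in[\omega,\omega+\eta]$, the bound (1) gives
$$|e_i'''(\alpha)|\le\alpha^{Mi-2}\|e_i\|\le Ci^6q^{i/4}\ell_i\le C\eta q^{-i/2}.$$
So $e_i''$ varies by at most $C\eta q^{-i/2}\ell_{\bar i}\le C\eta\ell_i\le\ell_i$ over the $\bar i$-cell of $\beta$. The same holds for $\hat e_i''$. In particular, both are at most $9\ell_{i-1}$ in absolute value on that cell. By the choice of $u_i$, we also get
$$|(g_i-f_i)''(\beta_i)|\le3\ell_i,\qquad0\le i\le n,\tag{4}$$
the case $i=0$ being immediate.

For $\bar n<i\le n$, the point $\beta_{\bar n}$ lies in the $\bar i$-cell. Sum the bounds $9\ell_{i-1}$ over these $i$, and use (4) with $i=\bar n$. This shows that $f_n''(\beta_{\bar n})$ and $g_n''(\beta_{\bar n})$ are within $C\ell_{\bar n}$ of $Q_{\bar n}''$. For $j\le\bar n$ and $\alpha$ in the $j$-cell of $\beta$, Taylor's theorem now yields
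$$|(f_n-Q_{\bar n})^{(t)}(\alpha)|+|(g_n-\sigma_n-Q_{\bar n})^{(t)}(\alpha)|\le C\ell_j^{3-t},\qquad t=0,1,2.\tag{5}$$

The quadratics $Q_{\overline{n+1}}$ and $Q_{\bar n}$ have the same value and slope at $\beta_{\overline{n+1}}$. By (5) with $j=\bar n$, the values and slopes required of $e_{n+1}$ and $\hat e_{n+1}$ are therefore at most
$$2\ell_n+C\ell_{\bar n}^2\le(2+C\eta)\ell_n\le8\ell_n$$
in absolute value. By (4) and $|\beta_{n+1}-\beta_n|\le\ell_n/2$, we have $|(g_n-f_n)''(\beta_{n+1})|\le7\ell_n$. Hence $|u_{n+1}|\ell_{n+1}\le8\ell_n$. This proves (3) by induction.

We next check the hypotheses of Lemma 5.5. Condition (b) follows from (5) with $\alpha=\beta$ and $j=\bar n$. For (a), note that
$$|Q_i''-Q_{i-1}''|=|f_i''(\beta_i)-f_{i-1}''(\beta_{i-1})|\le10\ell_{i-1}.$$
Thus $|Q_{\bar n}-Q_j|\le C\ell_j^3$ on the $j$-cell whenever $n\geq2j$. By (5), both $f_n$ and $g_n-\sigma_n$ are within $C\ell_j^3$ of $Q_j$ there. Since $Q_j$ is the same for all reports in that cell, (a) follows.

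It remains to count classes. The $\bar n$-cell determines $\beta_j$, $Q_j$ and $u_j$ for $j\le\bar n$. By the defining conditions, $f_n$ is determined by this cell and by the $u_i$ with $i$ even and $\bar n<i\le n$. The same holds for $g_n$ with $i$ odd. Since $|u_i|\le8q$, Lemma 5.5(iii) gives
$$N(X,T_n)\le2q^{n/2}(16q+1)^{n/4+1}.$$
Therefore
$$\bar\kappa(X)\le\frac{2\log q+\log(16q+1)}{4M}.$$
The right side tends to $\frac34r_1$ as $M\to\infty$. ∎

**Corollary 5.8.** In Theorems 4.3 and 4.4, none of the following can be reduced: the coefficient $m-1$ of $h(P)$, for any $m\geq2$; the coefficient $1$ of $h(P\times P)$, as a constant independent of $m$; and the coefficient $\frac43$ of $\kappa(P)$.

*Proof.* Take $P=X$. For $m=2$, use Theorem 5.3 on a full binary tree. For $m\geq3$, use Theorem 5.6 with $d=1$ and with $r_0$ and $s$ close to $r_1$. Taking $m$ large there handles $h(P\times P)$. For the last coefficient, use Theorem 5.7 with $r_0$ and $\frac43s$ close to $r_1$. ∎

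## 6. A Bound on the Stopping Time

Theorems 7.2, 7.4 and 7.5 of [13] show that the stopping criterion of that paper terminates if $r\notin D_k$ and the algorithm eventually returns a single initial segment of length $k$. For such algorithms it therefore terminates at all the rates given by Theorem 4.4. For discrete problems we can also estimate how long it takes.

In a discrete problem, we say that the *test is passed* at $T\geq1$ if the least $T$-horizon cost attainable with one initial segment ${}_kx$ is smaller, by at least $2a(r,T-1)$, than that attainable with any other. This is the discrete form of the criterion of [2, 13]. By Lemma 3.1(i), that segment is then the only optimal one at every horizon $S\geq T$, including $S=\infty$.

**Theorem 6.1.** Let a discrete problem satisfy Assumptions A through D, and let $I\subset(\gamma+2\bar\kappa(X),\infty)$ be a compact interval. There is $c>0$ such that the rates in $I$ at which the test fails at $T$ form a set of measure $O(e^{-cT})$.

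*Proof.* Choose $r_0<\min I$ and $0<\zeta<\frac12$ such that $\rho=r_0-\gamma$ satisfies $(1-2\zeta)\rho>2\bar\kappa(X)$.

The triples $(x,y,r)$ with ${}_kx\neq{}_ky$ and $r\in I$ form a compact set. On it the derivatives of $\phi=F_y-F_x$ are continuous, by Lemma 3.1(ii), and they never all vanish. Hence there are $m\geq1$ and $\lambda>0$ such that $\max_{0\le i\le m}|\phi^{(i)}(r)|\geq\lambda$ for all these triples.

If the test fails at $r$, some such $\phi$ has $|\phi(r)|\le4a(r,T-1)$. Put $S_i=\zeta^{i+1}T$. For large $T$, the least $i$ with $|\phi^{(i)}(r)|>e^{-\rho S_i}$ lies between $1$ and $m$.

Let $S=S_{i-1}$. Replace $(x,y)$ by a fixed representative of its $S$-class, and call the resulting difference $\psi$. By Lemma 3.1(ii), for large $T$,
$$|\psi^{(i-1)}(r)|\le(1+2L)e^{-\rho S},\qquad|\psi^{(i)}(r)|\geq\tfrac12e^{-\zeta\rho S}.\tag{6}$$

Divide $I$ into $O(e^{\zeta\rho S})$ intervals, on each of which $\psi^{(i)}$ varies by at most $\frac14e^{-\zeta\rho S}$. If one of them contains a solution of (6), then $\psi^{(i-1)}$ is monotone on it, with slope at least $\frac14e^{-\zeta\rho S}$ in absolute value. The solutions in that interval thus have measure $O(e^{-(1-\zeta)\rho S})$.

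Summing over intervals and classes gives $O(N(X,S)^2e^{-(1-2\zeta)\rho S})$. This decays exponentially in $S$. There are $m$ choices of $i$, and $S\geq\zeta^mT$ for each. ∎

## 7. Application to Infinite Integer Programs

Consider the program
$$\min\sum_{j=1}^\infty c_j(x_j)e^{-rj}\quad\text{subject to}\quad\sum_{j=1}^\infty a_{ij}(x_j)\geq d_i\ \ (i\geq1),\qquad x_j\in Y_j .$$

**Assumption E.** Each $Y_j$ has at most $b$ elements, and $c_j$ is one-to-one on $Y_j$. The feasible set is non-empty and closed, and $\sum_{j\le n}|c_j(x_j)|\le Be^{\gamma n}$ on it.

This is a discrete problem satisfying Assumptions A through D for every $k$.

For $0<\lambda<1$, say that the program has *relative bandwidth $\lambda$* if there is $c\geq0$ with the following property. Each constraint involves finitely many variables, and if its largest index is $j$, then its smallest is at least $(1-\lambda)j-c$.

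**Theorem 7.1.** Under Assumption E, at almost every $r>\gamma+2\log b$ the program has a unique optimal solution, and every algorithm has solution horizons of all orders. If the program has relative bandwidth $\lambda$, the same holds at almost every
$$r>\gamma+6\lambda\big(2+\log_2(1/\lambda)\big)\log b .$$

*Proof.* The first claim is Theorem 4.4(i), applied for every $k$. For the second we use Gusfield's halving argument for parametric shortest paths [8]. It was extended to polynomial weights in [7].

Let the *state* of a feasible $x$ at stage $i$ consist of its entries with indices between $(1-\lambda)i-c$ and $i$. If feasible $x$ and $y$ have the same state at stage $i$, then $(x_1,\dots,x_i,y_{i+1},\dots)$ is feasible. Indeed, on the variables of any one constraint it agrees with $x$ or with $y$.

The feasible initial segments of length $n$ are therefore the paths from the root of a layered network. It has at most $w=b^{\lambda n+c+1}$ nodes per layer, and at most $b$ arcs leave each node. Path costs are polynomials in $\alpha=e^{-r}$ of degree at most $n$.

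Let $G(l)$ be the least integer with the following property. For any two nodes joined by a path of at most $l$ arcs, $[0,1]$ splits into at most $G(l)$ intervals, on each of which a single path between them is cheapest.

There are at most $b^l$ such paths, and two distinct cost polynomials meet at most $n$ times. So $G(l)\le nb^{2l}$.

For nodes at most $2l$ layers apart, split the paths at a middle layer. Overlay the at most $2w$ partitions belonging to the halves. On each resulting interval, at most $w$ polynomials remain to be compared. Hence $G(2l)\le2nw^3G(l)$.

It follows that, for every $j\geq0$, there is a list of at most
$$w\,(2nw^3)^j\,n\,b^{2\lceil n/2^j\rceil}$$
initial segments which contains, for every $\alpha$, a cheapest path to each node of stage $n$.

Distinct segments of equal length have distinct cost polynomials. Exclude the countably many rates at which two such polynomials agree. Let $P$ be the set of strategies that are optimal at some remaining rate. An initial segment of a member of $P$ is, at that rate, the unique cheapest path to its state. It therefore belongs to the list. Thus
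$$\kappa(P)\le\big((3j+1)\lambda+2^{1-j}\big)\log b .$$
Taking $j=\lceil\log_2(1/\lambda)\rceil$ gives $\kappa(P)\le3\lambda(2+\log_2(1/\lambda))\log b$. Apply Theorem 4.4(i) for every $k$. ∎

## REFERENCES

[1] Bean, J.C. and Smith, R.L. (1984). Conditions for the Existence of Planning Horizons. *Math. Oper. Res.* **9**, 391–401.

[2] Bès, C. and Sethi, S.P. (1988). Concepts of Forecast and Decision Horizons: Applications to Dynamic Stochastic Optimization Problems. *Math. Oper. Res.* **13**, 295–310.

[3] Bowen, R. (1973). Topological Entropy for Noncompact Sets. *Trans. Amer. Math. Soc.* **184**, 125–136.

[4] Brier, G.W. (1950). Verification of Forecasts Expressed in Terms of Probability. *Monthly Weather Review* **78**, 1–3.

[5] Cheevaprawatdomrong, T., Schochetman, I.E., Smith, R.L. and Garcia, A. (2007). Solution and Forecast Horizons for Infinite-Horizon Nonhomogeneous Markov Decision Processes. *Math. Oper. Res.* **32**, 51–72.

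[6] Falconer, K. (1990). *Fractal Geometry: Mathematical Foundations and Applications.* Wiley, Chichester.

[7] Gajjar, K. and Radhakrishnan, J. (2019). Parametric Shortest Paths in Planar Graphs. arXiv:1811.05115.

[8] Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization.* Ph.D. thesis, University of California, Berkeley.

[9] Lortz, T.D., Dolinskaya, I.S., Ghate, A. and Smith, R.L. (2015). Solvability in Infinite Horizon Optimization. *Oper. Res. Letters* **43**, 498–503.

[10] Lyons, R. (1990). Random Walks and Percolation on Trees. *Ann. Probab.* **18**, 931–958.

[11] Ryan, S.M. and Bean, J.C. (1989). Degeneracy in Infinite Horizon Optimization. *Math. Programming* **43**, 305–316.

[12] Ryan, S.M., Bean, J.C. and Smith, R.L. (1992). A Tie-Breaking Rule for Discrete Infinite Horizon Optimization. *Oper. Res.* **40**, S117–S126.

[13] Schochetman, I.E. and Smith, R.L. (1986). *Infinite Horizon Optimization.* Technical Report 87-3, University of Michigan. Revised version in *Math. Oper. Res.* **14** (1989), 559–574. Theorem numbers refer to the report.

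[14] Solomyak, B. (1995). On the Random Series $\sum\pm\lambda^n$ (an Erdős Problem). *Ann. of Math.* **142**, 611–625.

[15] Widder, D.V. (1941). *The Laplace Transform.* Princeton University Press, Princeton.
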